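# The Complexity of ADMM Subproblem Methods for Convex Optimization with Nonseparable Objective and Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linearly constrained convex programs in which a smooth function couples two blocks of variables. We ask how fast they can be solved using only function values and the classical subproblems of the alternating direction method of multipliers (ADMM), that is, exact minimization of the augmented Lagrangian in one block with no proximal term. For deterministic methods, bounded feasible sets, normalized data and unrestricted dimension, the best worst-case error after $t$ subproblems with penalty at most $\Gamma\ge1$ is
$$\max\{t^{-1},(\Gamma t^2)^{-1/3}\},$$
up to logarithmic factors. With a bounded penalty the optimal exponent is therefore $2/3$, whatever multiplier rule, extrapolation or averaging is used, although the rate $O(1/t)$ is known when either the coupling term or the constraint is absent. Conversely, a single-loop method with a linearly growing penalty attains $O(1/t)$ at its last iterate on bounded sets. It needs neither strong convexity nor any problem constant, and it extends to any number of blocks.

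**Keywords** ADMM · Nonseparable objective · Oracle complexity · Lower bounds · Convex optimization

**Mathematics Subject Classification** 90C25 · 90C60 · 49M27

## 1 Introduction

We study the model
$$\begin{array}{ll}\min & h(x,y):=f(x,y)+h_1(x)+h_2(y)\\ \text{s.t.} & Ax+By=b,\quad x\in\mathcal X,\ y\in\mathcal Y,\end{array}\tag{1.1}$$
where $\mathcal X\subset\mathbb R^p$ and $\mathcal Y\subset\mathbb R^q$ are closed convex sets, $f$ is smooth and jointly convex, and $h_1,h_2$ are convex. Its augmented Lagrangian with penalty $\gamma$ is
$$\mathcal L_\gamma(x,y,\lambda)=h(x,y)-\lambda^{\mathrm T}(Ax+By-b)+\frac\gamma2\|Ax+By-b\|^2 .$$

Gao and Zhang [1] motivate (1.1) by the constrained lasso and by demand response control. Linearly constrained logistic regression, with the features split into two groups, is an example with nonquadratic $f$. Splitting is attractive when good solvers exist for the two problems
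$$\min_{x\in\mathcal X}\mathcal L_\gamma(x,y,\lambda),\qquad \min_{y\in\mathcal Y}\mathcal L_\gamma(x,y,\lambda).\tag{1.2}$$
The ADMM solves them in turn and then replaces $\lambda$ by $\lambda-\gamma(Ax+By-b)$.

When only one kind of coupling is present, these solvers give the rate $O(1/t)$. If $f=0$, the ADMM with a constant penalty has this rate in the ergodic sense [2,3]. Li and Lin [4], building on [5], showed that it is optimal for ADMM-type methods. If there is no linear constraint, alternating minimization has the same rate [6].

Less is known when both are present. Hong, Luo and Razaviyayn [7] raised the convergence of the ADMM for (1.1) as an open question. For quadratic $f$, Chen, Li, Liu and Ye [8] proved convergence, and Xu [9] obtained the rate $O(1/t)$. For general $f$, the analysis in [10] uses an error bound and small dual steps, and the analysis in [11] replaces $f$ by a quadratic majorant. Gao and Zhang [1] obtained $O(1/t)$ in two ways. The first keeps $f$ intact, but needs a strongly convex $h_2$ and a proximal term that grows as its modulus tends to zero. The second linearizes $f$ in at least one block and adds proximal terms. For methods based on gradients and matrix–vector products, $O(1/t)$ is optimal [12].

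These results do not say whether the modifications are necessary. Can some method built from the unmodified subproblems (1.2) solve (1.1) at the rate $O(1/t)$?

**Our contribution** We determine the best rate of such methods up to logarithmic factors. It depends on how large the penalty may become.

1. If the penalty is at most $\Gamma\ge1$, no deterministic method has worst-case error below $c\max\{t^{-1},(\Gamma t^2)^{-1/3}\}/\ln^3(2t)$ after $t$ subproblems (Theorem 4.2). The method may choose the block, the frozen point, the multiplier and the penalty adaptively, and may output any point.
2. For every $\Gamma\ge1$, an explicit method matches this bound up to logarithmic factors (Theorem 4.1).
3. With a linearly growing penalty, a single-loop method has last-iterate error $O(1/t)$, with no logarithm and no strong convexity (Theorem 3.1). The same holds for any number of blocks (Theorem 5.1).

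These statements concern bounded sets and Lipschitz $\nabla f$, with data normalized as in Definition 2.1 for items 1 and 2. The lower bound uses dimension proportional to $t$. It does not apply to methods that evaluate $\nabla f$ or add proximal terms, such as those of [1].

Our upper bounds build on known tools. Nesterov extrapolation was combined with a linearly growing penalty, for separable objectives, by Li and Lin [4] and by Tran-Dinh [13]. Our algorithm is closest to the one in [13]. It differs in minimizing a nonseparable $f$ exactly at points that are not extrapolated, and in using an anchor of Halpern type [14]. The lower bound uses the resisting oracle technique [5,15] and a local smoothing of a maximum in the spirit of [16]. To our knowledge, the hard instance and the dependence of the optimal rate on $\Gamma$ are new.

Section 2 defines the problem class and the methods. Section 3 treats a growing penalty, Section 4 a bounded penalty, and Section 5 several blocks. Section 6 concludes. The proofs are in the Appendix.

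## 2 Preliminaries

Write $u=(x,y)$ and $r(u)=Ax+By-b$. Throughout, $f$ is convex and differentiable on the whole space, and $h_1,h_2$ are convex, lower semicontinuous and finite on $\mathcal X,\mathcal Y$. We assume that (1.1) has a solution $u^*$, with value $h^*$. Norms without a subscript are Euclidean.

**Definition 2.1** The class $\mathcal P$ consists of the problems (1.1), of any dimensions, such that:

- $\nabla f$ is 1-Lipschitz, and $\|A\|,\|B\|\le1$;
- $\mathcal X\times\mathcal Y$ is compact, with diameter at most 1;
- some $\lambda^*$ with $\|\lambda^*\|\le1$ satisfies $h(u)-\lambda^{*\mathrm T}r(u)\ge h^*$ on $\mathcal X\times\mathcal Y$.

On $\mathcal P$ we measure the error by
$$e(u)=h(u)-h^*+2\|r(u)\|,$$
with $h=e=+\infty$ outside $\mathcal X\times\mathcal Y$. Since $h(u)-h^*\ge-\|r(u)\|$, the error lies between $\max\{|h(u)-h^*|,\|r(u)\|\}$ and three times that number.

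**Definition 2.2** Let $\Gamma\in[1,\infty]$. A *subproblem method with cap $\Gamma$* is a deterministic algorithm that receives $A,B,b$ and a point $u^0\in\mathcal X\times\mathcal Y$, makes $t$ calls, and outputs a point. Each call may depend on all earlier answers and is of one of two kinds:

- a request for a minimizer of one of the problems (1.2), with any multiplier, any finite $\gamma\in[0,\Gamma]$, and any value of the frozen block;
- a request for the value of $h$ at a point.

The frozen block need not lie in its feasible set; its own term $h_i$ is omitted from the subproblem. The definition covers the ADMM with any dual stepsizes. It also covers its symmetric, relaxed, inertial, restarted and adaptive-penalty versions without proximal terms, with any number of sweeps per multiplier update.

Our algorithms use a parameter $\gamma>0$ and the sequences
$$\theta_k=\frac2{k+2},\qquad\gamma_k=\gamma(k+2).$$
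For any sequence $v^0,v^1,\dots$, with $v^{-1}=v^0$, define the extrapolation
$$\hat v^k=v^k+\frac{k(k-1)(v^k-v^{k-1})+2(v^0-v^k)}{(k+1)(k+2)}.\tag{2.1}$$
All the upper bounds follow from one lemma.

**Lemma 2.3** *Let $\alpha,C\ge0$, let $v^*$ be a vector, and put $\bar v^k=(1-\theta_k)v^k+\theta_kv^*$. Suppose that, for all $k\ge0$,*
$$\begin{aligned}&h(u^{k+1})-h^*+\frac{\gamma_k}2\|r(u^{k+1})\|^2+\frac{\alpha\gamma_k}2\|\bar v^k-v^{k+1}\|^2\\ &\quad\le(1-\theta_k)(h(u^k)-h^*)+\frac{\gamma_k(1-\theta_k)^2}2\|r(u^k)\|^2+\frac{\alpha\gamma_k}2\|\bar v^k-\hat v^k\|^2+\frac{C\theta_k^2}2 .\end{aligned}\tag{2.2}$$
*Then, for all $t\ge1$ and $\rho\ge0$,*
$$h(u^t)-h^*+\rho\|r(u^t)\|\le\frac1{t+1}\Big(2C+2\alpha\gamma\|v^0-v^*\|^2+\frac{\rho^2}{2\gamma}\Big).$$

## 3 An Alternating Direction Method with Growing Penalty

The following inertial alternating direction method (IADM) solves each problem in (1.2) once per iteration.

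> **IADM**
>
> Choose $u^0\in\mathcal X\times\mathcal Y$ and $\gamma>0$. For $k=0,1,\dots$:
>
> $\lambda^k=\gamma_kB(y^k-\hat y^k)$, with $\hat y^k$ given by (2.1);
>
> $x^{k+1}\in\operatorname{argmin}_{x\in\mathcal X}\mathcal L_{\gamma_k}(x,y^k,\lambda^k)$;
>
> $y^{k+1}\in\operatorname{argmin}_{y\in\mathcal Y}\mathcal L_{\gamma_k}(x^{k+1},y,0)$.

The multiplier carries momentum rather than a dual estimate. It makes the penalty see the extrapolated point $\hat y^k$, while $f$ sees $y^k$.

**Theorem 3.1** *Suppose that the subproblems have minimizers and that, for some $C\ge0$,*
$$f(x,y+\theta(y'-y))\le f(x,y)+\theta\nabla_yf(x,y)^{\mathrm T}(y'-y)+\frac{C\theta^2}2\tag{3.1}$$
*for all $x\in\mathcal X$, $y,y'\in\mathcal Y$ and $\theta\in[0,1]$. Then, for every $\gamma>0$, $\rho\ge0$, $t\ge1$ and every choice of minimizers, the IADM satisfies*
$$h(u^t)-h^*+\rho\|r(u^t)\|\le\frac1{t+1}\Big(2C+2\gamma\|B(y^0-y^*)\|^2+\frac{\rho^2}{2\gamma}\Big).\tag{3.2}$$

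The number $C$ is the curvature constant of conditional gradient methods [17], taken in the $y$-block only. If $\nabla_yf(x,\cdot)$ is $L$-Lipschitz with respect to some norm and its dual, one may take $C=L\operatorname{diam}(\mathcal Y)^2$ in that norm. The algorithm need not know $L$ or the norm, and $\mathcal X$ may be unbounded. On $\mathcal P$, the choice $\gamma=1$ gives $e(u^t)\le6/(t+1)$.

## 4 Methods with Bounded Penalty

The penalty of the IADM is unbounded. To describe the cost of capping it, put
$$\varepsilon(t,\Gamma)=\max\{t^{-1},(\Gamma t^2)^{-1/3}\}.$$

### 4.1 An Upper Bound

A subproblem with penalty $\beta>\Gamma$ can be simulated by subproblems with penalty $\Gamma$. Fix $y$, let $x(\mu)$ minimize $\mathcal L_\Gamma(\cdot,y,\mu)$, and put $r_\mu=r(x(\mu),y)$ and $\tilde\mu=\mu+(\beta-\Gamma)r_\mu$. Then
$$\mathcal L_\beta(x,y,\tilde\mu)=\mathcal L_\Gamma(x,y,\mu)+\frac{\beta-\Gamma}2\|r(x,y)-r_\mu\|^2+\text{const}.\tag{4.1}$$
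Thus $x(\mu)$ also minimizes $\mathcal L_\beta(\cdot,y,\tilde\mu)$, and it remains to steer $\tilde\mu$ to the desired multiplier $\lambda$. We will see that $\tilde\mu-\lambda$ is the gradient of a strongly convex function of $\mu$. The same applies to the $y$-block.

> **Capped IADM**
>
> Run the IADM with $\gamma=1$. If $\gamma_k>\Gamma$, replace each subproblem, with multiplier $\lambda$ say, by the following step. Starting from $\mu=\lambda$, apply Nesterov's accelerated method until $\|\tilde\mu-\lambda\|\le\theta_k^2/4$, and return the minimizer belonging to that $\mu$.

**Theorem 4.1** *Let $\Gamma\in[1,\infty]$ and $t\ge10^4$. On every problem in $\mathcal P$, the capped IADM produces within $t$ calls a point $u$ with*
$$e(u)\le208\,\varepsilon(t,\Gamma)\ln(2t).$$

### 4.2 A Lower Bound

The next theorem is our main result.

**Theorem 4.2** *There is an absolute constant $c>0$ with the following property. For every $t\ge1$, every $\Gamma\in[1,\infty]$ and every subproblem method with cap $\Gamma$, there are a problem in $\mathcal P$ of dimension $O(t)$ and a starting point on which the output $u$ after $t$ calls satisfies*
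$$e(u)\ge\frac{c\,\varepsilon(t,\Gamma)}{\ln^3(2t)}.$$
*This holds even if each subproblem call returns its whole solution set. The problem can be chosen with $h_1,h_2$ linear, $\mathcal X,\mathcal Y$ polytopes, $A$ a coordinate projection and $B=0$.*

**Corollary 4.3** *The minimax error on $\mathcal P$ of subproblem methods with cap $\Gamma$ is $\varepsilon(t,\Gamma)$, up to factors polynomial in $\ln t$, for $t\ge10^4$. In particular, an error $O(1/t)$ on $\mathcal P$ is attainable with a cap $O(t)$, and requires a cap $\Omega(t/\ln^9t)$.*

In the hard instance, the $x$-block spends a budget $K$ on $NK$ ordered items of almost equal reward. The constraint permits only every $N$th item, called a gate; the other items are decoys. The function $f$ charges for items that the $y$-block has not unlocked, and charges slightly more for later ones. Unless the penalty is large enough to overcome these differences, a subproblem discovers at most one new item. A method then spends $N$ calls on each useful item.

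## 5 The Multi-Block Model

We now consider
$$\min\ h(u):=f(x_1,\dots,x_n)+\sum_{i=1}^nh_i(x_i)\quad\text{s.t.}\quad r(u):=\sum_{i=1}^nA_ix_i-b=0,\ \ x_i\in\mathcal X_i,\tag{5.1}$$
under the standing assumptions of Section 2. The direct extension of the ADMM can diverge here even when $f=0$ [18]. The following method uses the same subproblems as that extension, with different multipliers and penalties.

> **Multi-block IADM**
>
> Choose $x_i^0\in\mathcal X_i$ and $\gamma>0$. For $k=0,1,\dots$, compute $\hat u^k$ by (2.1), and for $i=1,\dots,n$:
>
> $\lambda_i^k=n\gamma_k\,r(x_1^{k+1},\dots,x_{i-1}^{k+1},\hat x_i^k,x_{i+1}^k,\dots,x_n^k)-\gamma_kr(\hat u^k)$;
>
> $x_i^{k+1}\in\operatorname{argmin}_{x_i\in\mathcal X_i}\mathcal L_{n\gamma_k}(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_n^k,\lambda_i^k)$.

**Theorem 5.1** *Suppose that $\nabla f$ is $L$-Lipschitz on the whole space, with $L>0$, and that $\mathcal X_1\times\dots\times\mathcal X_n$ is compact with diameter at most $R$. Then, for all $\gamma>0$, $\rho\ge0$ and $t\ge1$,*
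$$h(u^t)-h^*+\rho\|r(u^t)\|\le\frac1{t+1}\Big(6(n-1)LR^2+2n\gamma\sum_{i=1}^n\|A_i(x_i^0-x_i^*)\|^2+\frac{\rho^2}{2\gamma}\Big).$$

By comparison, the multi-block theorem of [1] is ergodic and needs proximal terms, $n-1$ strongly convex blocks and a small penalty. It does not need bounded sets, and it also gives convergence of the iterates.

## 6 Concluding Remarks

For deterministic methods built from the classical subproblems at a bounded penalty, a nonseparable objective and a linear constraint are harder together than separately. To recover $O(1/t)$ uniformly on $\mathcal P$, one must let the penalty grow almost linearly or use other information, such as the gradients and proximal steps of [1,11].

Our upper and lower bounds differ by a factor of order $\ln^4t$. We do not know whether the lower bound extends to randomized methods, or to methods that may evaluate $\nabla f$ but cannot alter the subproblems. Theorem 4.2 limits the worst-case rate of the unmodified ADMM, but it does not address convergence on a fixed problem.

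## Appendix: Proofs of the Theorems

### Appendix 1: Proofs of Lemma 2.3 and Theorem 3.1

*Proof of Lemma 2.3.* Put
$$z^0=v^0,\qquad z^{k+1}=v^k+\frac{v^{k+1}-v^k}{\theta_k},\qquad\tilde z^k=\frac{kz^k+v^0}{k+1}.$$
Formula (2.1) says that $\hat v^k=(1-\theta_k)v^k+\theta_k\tilde z^k$. Hence
$$\bar v^k-v^{k+1}=\theta_k(v^*-z^{k+1}),\qquad\bar v^k-\hat v^k=\theta_k(v^*-\tilde z^k).$$
By convexity, $(k+1)\|\tilde z^k-v^*\|^2\le k\|z^k-v^*\|^2+\|v^0-v^*\|^2$. Define
$$E_k=h(u^k)-h^*+\frac{\gamma(k+1)}2\|r(u^k)\|^2,\qquad W_k=k(k+1)E_k+2\alpha\gamma k\|z^k-v^*\|^2.$$
Multiply (2.2) by $(k+1)(k+2)$ and use $\gamma_k(1-\theta_k)=\gamma k\le\gamma(k+1)$. This gives
$$W_{k+1}\le W_k+2\alpha\gamma\|v^0-v^*\|^2+2C.$$
Since $W_0=0$, we obtain $E_t\le(2C+2\alpha\gamma\|v^0-v^*\|^2)/(t+1)$. The claim follows from
$$\rho\|r(u^t)\|\le\frac{\gamma(t+1)}2\|r(u^t)\|^2+\frac{\rho^2}{2\gamma(t+1)}.\qquad\square$$

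*Proof of Theorem 3.1.* We verify (2.2) with $v^k=By^k$, $v^*=By^*$ and $\alpha=1$. Drop the index $k$, write $+$ for $k+1$, and put $\beta=\gamma_k$. Let
$$\bar u=(\bar x,\bar y)=(1-\theta)u+\theta u^*,\qquad\hat r=Ax^++\hat v-b.$$
Up to a constant, the first subproblem has objective $h(\cdot,y)+\frac\beta2\|A\cdot+\hat v-b\|^2$. Its optimality condition gives
$$h_1(x^+)\le h_1(\bar x)+\nabla_xf(x^+,y)^{\mathrm T}(\bar x-x^+)+\beta\hat r^{\mathrm T}A(\bar x-x^+).\tag{7.1}$$
The second subproblem minimizes a convex function plus a quadratic with Hessian $\beta B^{\mathrm T}B$. Therefore
$$\begin{aligned}&f(u^+)+h_2(y^+)+\frac\beta2\|r(u^+)\|^2+\frac\beta2\|\bar v-v^+\|^2\\&\qquad\le f(x^+,\bar y)+h_2(\bar y)+\frac\beta2\|\hat r+\bar v-\hat v\|^2 .\end{aligned}\tag{7.2}$$
By (3.1) and the gradient inequality for $f$ at $(x^+,y)$,
$$f(x^+,\bar y)+\nabla_xf(x^+,y)^{\mathrm T}(\bar x-x^+)\le f(\bar u)+\frac{C\theta^2}2 .\tag{7.3}$$
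Since $A(\bar x-x^+)=r(\bar u)-\hat r-(\bar v-\hat v)$,
$$\begin{aligned}\hat r^{\mathrm T}A(\bar x-x^+)+\tfrac12\|\hat r+\bar v-\hat v\|^2&=\hat r^{\mathrm T}r(\bar u)-\tfrac12\|\hat r\|^2+\tfrac12\|\bar v-\hat v\|^2\\&\le\tfrac12\|r(\bar u)\|^2+\tfrac12\|\bar v-\hat v\|^2 .\end{aligned}\tag{7.4}$$
Add (7.1) and (7.2), and apply (7.3) and (7.4). As $h(\bar u)\le(1-\theta)h(u)+\theta h^*$ and $r(\bar u)=(1-\theta)r(u)$, this yields (2.2). $\square$

### Appendix 2: Proof of Theorem 4.1

By (4.1), each simulated subproblem is solved exactly for a multiplier within $\theta_k^2/4$ of the prescribed one. On $\mathcal P$, this adds at most $\theta_k^2/4$ to the right side of each of (7.1) and (7.2). Hence (2.2) holds with $C=2$, and after $I$ iterations
$$e(u^I)\le\frac8{I+1}.\tag{7.5}$$

To count the calls, let $\beta=k+2>\Gamma$ and $\psi(\mu)=-\min_{x\in\mathcal X}\mathcal L_\Gamma(x,y,\mu)$. This function is convex, and $r_\mu$ is a subgradient at $\mu$. Adding the optimality conditions at $\mu$ and $\mu'$ gives
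$$(\mu-\mu')^{\mathrm T}(r_\mu-r_{\mu'})\ge\Gamma\|r_\mu-r_{\mu'}\|^2.$$
So $\nabla\psi(\mu)=r_\mu$, and this gradient is $1/\Gamma$-Lipschitz. The function
$$\varphi(\mu)=\tfrac12\|\mu-\lambda\|^2+(\beta-\Gamma)\psi(\mu)$$
is 1-strongly convex. Its gradient $\tilde\mu-\lambda$ is $\beta/\Gamma$-Lipschitz, costs one call, and has norm at most $2\beta$ at $\mu_0=\lambda$.

Let $\mu^*$ minimize $\varphi$. Nesterov's method [19, Section 2.2] guarantees
$$\varphi(\mu_j)-\varphi(\mu^*)\le\big(1-\sqrt{\Gamma/\beta}\big)^j\big(\varphi(\mu_0)-\varphi(\mu^*)+\tfrac12\|\mu_0-\mu^*\|^2\big).$$
By strong convexity, the last factor is at most $\|\nabla\varphi(\mu_0)\|^2$. Smoothness and $\Gamma\ge1$ then give
$$\|\nabla\varphi(\mu_j)\|^2\le8\beta^3\exp\big(-j\sqrt{\Gamma/\beta}\big).$$
The required accuracy is $\theta_k^2/4=\beta^{-2}$. It is reached for $j=\lceil10\sqrt{\beta/\Gamma}\ln\beta\rceil$, hence within $13\sqrt{\beta/\Gamma}\ln\beta$ calls. The $y$-block is treated in the same way. Thus $I$ iterations take at most
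$$26\,I\max\{1,\sqrt{(I+1)/\Gamma}\}\ln(I+1)$$
calls.

Put $\tau=1/\varepsilon(t,\Gamma)$ and $I=\lfloor\tau/(26\ln(2t))\rfloor$. Since $t^{2/3}\le\tau\le t$ and $t\ge10^4$, we have $I\ge1$ and $I+1\le\tau$. The number of calls is at most $\max\{\tau,\tau^{3/2}/\sqrt\Gamma\}\le t$, and (7.5) gives the theorem. $\square$

### Appendix 3: Proof of Theorem 4.2

We first construct an unnormalized problem on which each subproblem reveals at most one coordinate. We then embed it in $\mathcal P$ and hide its coordinates.

**The unnormalized problem.** Fix integers $1\le N\le K$, and put
$$T=NK,\qquad M=10K,\qquad\nu=3+2\log_2T.$$
An index $l\in\{1,\dots,T\}$ is a *gate* if $N$ divides $l$, and a *decoy* otherwise. Let $d(l)$ be the largest multiple of $N$ strictly below $l$, possibly 0, and let
$$w_l=1+\frac{l-d(l)}N\in(1,2].$$
Gates have $w_l=2$. For $x\in\mathbb R^T$, let $x^D$ be $x$ with its gate coordinates set to zero. Let $V_k\subset\mathbb R^T$ be the span of the first $k$ coordinate vectors, with $V_0=\{0\}$. Define
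$$X_0=\Big\{x\in[0,1]^T:\sum_lx_l\le K\Big\},\qquad Y_0=\{y:1\ge y_1\ge\dots\ge y_T\ge0\},$$
$$\tau_j(x)=\sum_{l\ge j}w_lx_l+2\sum_{l>d(j)+N}x_l^D .$$
Let $F(x,y)$ be the vector of the following affine functions, which we call *cuts*:
$$\begin{aligned}F_{j0}&=\tau_j(x)-My_j&&(1\le j\le T),\\ F_{ji}&=\tau_j(x)-My_j+x_{d(j)}-y_i&&(1\le j\le T,\ 1\le i\le d(j)),\\ F_g&=2(x_g-1)&&(g\text{ a gate}).\end{aligned}$$
There are at most $2T^2\le2^\nu$ cuts. Each is nondecreasing in $x$ and nonincreasing in $y$. We combine them through
$$\Psi(F)=4\min_{s\in\mathbb R}\big\{s^2+\|(F-s\mathbf 1)_+\|_\nu^2\big\},$$
and define
$$H(x,y)=\Psi(F(x,y))+\sum_l\Big(\frac l{8T}-1\Big)x_l+\sum_jc_jy_j,\qquad c_j=(2MT)^{j-T-1}.$$

**Lemma 7.1** *The function $\Psi$ is convex, nonnegative, nondecreasing and differentiable, and it vanishes when $F\le0$. Let $s$ be the minimizer in its definition, let $\pi=\nabla\Psi(F)$, and let $S$ be the sum of the components of $\pi$. Then:*

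*(a) $s=S/8\ge0$, and every component of $F$ is at most $2s$.*

*(b) $\pi_a\ge0$, with $\pi_a>0$ if and only if $F_a>s$. Moreover, $F_a\ge F_{a'}$ implies $\pi_a\ge\pi_{a'}$.*

*(c) $\Psi(F+\Delta)\le\Psi(F)+\pi^{\mathrm T}\Delta+16\nu\|\Delta\|_\infty^2$ for all $\Delta$.*

*Proof* Convexity, monotonicity and the statements about the value of $\Psi$ follow from the definition. Put $z=(F-s\mathbf 1)_+$ and $\pi_a=8\|z\|_\nu^{2-\nu}z_a^{\nu-1}$, with $\pi=0$ if $z=0$. This vector satisfies (b).

Optimality in $s$ gives $8s=S$. The norm of $\pi$ dual to $\|\cdot\|_\nu$ equals $8\|z\|_\nu$ and is at most $S$. Hence $F_a\le s+\|z\|_\nu\le2s$, which is (a).

For $\nu\ge2$, the function $\frac12\|\cdot\|_\nu^2$ is $(\nu-1)$-smooth with respect to $\|\cdot\|_\nu$ [20, Example 5.11]. Therefore
$$\Psi(F+\Delta)\le4s^2+4\|z+\Delta\|_\nu^2\le\Psi(F)+\pi^{\mathrm T}\Delta+4(\nu-1)\|\Delta\|_\nu^2 .$$
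Since $\|\Delta\|_\nu\le2\|\Delta\|_\infty$, this proves (c). Together with convexity, it also shows that $\pi=\nabla\Psi(F)$. $\square$

**Proposition 7.2** *Let $y,\mu\in V_k$ and $\sigma\ge0$, with $\sigma\le4/N$ if $N\ge2$. Every minimizer over $X_0$ of*
$$H(x,y)-\mu^{\mathrm T}x^D+\frac\sigma2\|x^D\|^2$$
*lies in $V_{k+1}$.*

*Proof* Let $x$ be a minimizer, and suppose that its last positive coordinate has index $l\ge k+2$. Take $s,\pi,S$ from Lemma 7.1 at $F(x,y)$. The cuts $F_g$ are nonpositive on $X_0$, so their multipliers vanish. Put
$$\Pi_j=\sum_i\pi_{ji},\qquad P_i=\frac{\partial}{\partial x_i}\Psi(F(x,y)).$$

*Optimality conditions.* Call an index *free* if it is a gate or exceeds $k$. The term $\mu^{\mathrm T}x^D$ does not involve free coordinates. A positive coordinate can be decreased within $X_0$, so
$$P_i\le1\qquad\text{if }i\text{ is free and }x_i>0.\tag{7.6}$$
Mass can also be moved from $x_l$ to any coordinate below 1. Since the linear costs increase strictly with the index,
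$$P_l<P_i+\sigma x_i^D\qquad\text{if }i<l\text{ is free and }x_i<1.\tag{7.7}$$

*Cuts beyond $l$.* Let $\delta=\max\{0,-\min_iy_i\}$. If $\delta>0$ and $y_i=-\delta$, then $M\delta\le F_{i0}\le2s$. So $\delta\le s$ in every case. For $j>l$ we have $\tau_j(x)=y_j=0$, whence $F_{j0}=0$ and $F_{ji}\le x_{d(j)}+\delta$ for $i\ge1$. Lemma 7.1(b) gives
$$j>l\text{ and }\pi_{ji}>0\quad\Longrightarrow\quad i\ge1\text{ and }x_{d(j)}>0.\tag{7.8}$$

*Partial derivatives.* Write $d=d(l)$ and split $S=O+Q+Q'$, where
$$O=\sum_{j\le d}\Pi_j,\qquad Q=\sum_{d<j\le d+N}\Pi_j,\qquad Q'=\sum_{j>d+N}\Pi_j .$$
By (7.8), $Q'=0$ if $l$ is a decoy. If $l$ is a gate, only cuts with $d(j)=l$ and $i\ge1$ contribute to $Q'$. Reading off the coefficients of the cuts, we get
$$\begin{aligned}P_i&=(w_i+2)O+w_i\sum_{d<j\le i}\Pi_j&&(d<i<d+N),\\ P_l&=2O+2Q+Q'&&(\text{if }l\text{ is a gate}),\\ P_d&=2O+\sum_{d<j\le d+N}\ \sum_{i\ge1}\pi_{ji}\le2O+Q&&(\text{if }d>0).\end{aligned}\tag{7.9}$$

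*All cuts are small.* By (7.6) and (7.9), $\sum_{j\le l}\Pi_j+Q'\le P_l\le1$. By (7.8), the remaining sum $\sum_{l<j\le d+N}\Pi_j$ vanishes unless $d>0$ and $x_d>0$, and in that case it is at most $P_d\le1$. Thus $S\le2$, and every cut is at most $S/4\le1/2$. In particular,
$$x_i\le F_{i0}\le S/4\le1/2\qquad(i>k).\tag{7.10}$$

We now reach a contradiction in each of three cases.

*Case 1: $l=d+1$.* Then $d>k$, so (7.7) and (7.10) give $P_l<P_d$. If $l$ is a gate, this contradicts (7.9).

If $l$ is a decoy, choose $i_0\le d$ with $y_{i_0}=-\delta$, taking $i_0=d$ when $\delta=0$. Then
$$2s\ge F_{i_00}\ge2x_d+(w_l+2)x_l+M\delta\ge2(x_d+w_lx_l+\delta).$$
Every cut $F_{ji}$ with $d<j\le d+N$ is at most $x_d+w_lx_l+\delta\le s$. Hence $Q=0$, and (7.9) gives $P_l\ge2O=P_d$, a contradiction.

In the other two cases, $l-1$ is a decoy with $\max\{d,k\}<l-1$. By (7.7) and (7.10),
$$P_l-P_{l-1}<\sigma x_{l-1}\le S/N.\tag{7.11}$$

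*Case 2: $l>d+1$ and $l$ is a decoy.* For $l<j\le d+N$ we have $F_{li}\ge F_{ji}$ for every $i$, so $\Pi_l\ge\Pi_j$. Therefore
$$P_l-P_{l-1}=\frac1N\Big(O+\sum_{d<j<l}\Pi_j\Big)+w_l\Pi_l\ge\frac{O+Q}N=\frac SN,$$
contrary to (7.11).

*Case 3: $l>d+1$ and $l$ is a gate.* We first show that $O=0$, which is trivial if $d=0$. If $d>0$, then $P_l\ge P_d$ by (7.9), so (7.7) forces $x_d=1$. For $1\le i\le d$ it follows that $1-y_i\le F_{li}\le1/2$, that is, $y_i\ge1/2$. Every cut with $j\le d$ then satisfies $F_{ji}\le4K+1-M/2\le0$, and so $O=0$. Now
$$P_l-P_{l-1}\ge2Q+Q'-\Big(2-\frac1N\Big)Q\ge\frac SN,$$
again contrary to (7.11). $\square$

**Proposition 7.3** *If $x\in V_k$, every minimizer of $H(x,\cdot)$ over $Y_0$ lies in $V_k$.*

*Proof* Let $y$ be a minimizer whose last positive coordinate has index $l>k$, and take $s,\pi$ at $F(x,y)$. The variable $y_l$ occurs in the cuts $F_{li}$ and in the cuts $F_{jl}$ with $d(j)\ge l$. The latter cuts, and $F_{l0}$, are negative because $x\in V_k$, so their multipliers vanish.

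Since $y_l$ can be decreased within $Y_0$, we have $c_l\le M\sum_{i\ge1}\pi_{li}$. Hence $\pi_{li}\ge c_l/(MT)$ for some $i$ with $1\le i\le d:=d(l)$. Lemma 7.1, applied to $F_{li}$ and to the cut $2(x_d-1)$, gives
$$x_d-y_i>F_{li}>s\ge x_d-1.$$
So $y_i<1$. Raising equally all coordinates $y_j$ with $j\le i$ and $y_j=y_i$ is therefore a feasible direction. The derivative of $H$ along it is at most
$$\sum_{j<l}c_j-\pi_{li}<\frac{c_l}{2MT-1}-\frac{c_l}{MT}<0,$$
which contradicts optimality. $\square$

**Proposition 7.4** *Let $H^*$ be the minimum of $H$ on $X_0\times Y_0$ subject to $x^D=0$. On $X_0\times Y_0$,*
$$H(x,y)+\mathbf 1^{\mathrm T}x^D\ge H^*.$$
*If also $x\in V_t$ with $t\le T/2$, the left side is at least $H^*+K/4$.*

*Proof* The first claim follows from $H(x,y)+\mathbf 1^{\mathrm T}x^D\ge H(x-x^D,y)$, which holds because $\Psi\circ F$ is nondecreasing in $x$.

If $x$ is the indicator vector of the gates and $y=\mathbf 1$, all cuts are nonpositive. Hence $H^*\le-7K/8+1/19$. A vector in $X_0\cap V_t$ uses at most $K/2$ gates, so for it $H(x,y)+\mathbf 1^{\mathrm T}x^D\ge-K/2$. Finally, $3K/8-1/19\ge K/4$. $\square$

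**Embedding in $\mathcal P$.** We use the standard dyadic decomposition of intervals. Pad a vector $z$ of length at most $2T$ with zeros to a length that is a power of two below $4T$. Let $\mathcal Dz$ list its sums over all dyadic intervals. There are at most $\nu$ dyadic levels, and every interval $J$ is a disjoint union of at most $2\nu$ dyadic intervals. Thus
$$\|\mathcal Dz\|\le\sqrt\nu\,\|z\|_1,\qquad\Big|\sum_{l\in J}z_l\Big|\le\sqrt{2\nu}\,\|\mathcal Dz\|.\tag{7.12}$$
Define two inner product norms on $\mathbb R^T$ by
$$\|x\|_X=\frac{\|\mathcal D(w_1x_1,\dots,w_Tx_T,x^D)\|}{12K\sqrt\nu},\qquad\|y\|_Y=\frac{\|\mathcal D(y_1-y_2,\dots,y_{T-1}-y_T,y_T)\|}{4\sqrt\nu}.$$
By (7.12), they are at most $1/4$ on $X_0$ and $Y_0$, respectively.

The linear part of each cut is a combination of interval sums of the two vectors displayed above. The absolute coefficients total at most $7/2$ for the first vector and $M+1\le11K$ for the second. By (7.12), every cut is therefore $90K\nu$-Lipschitz for the norm $(\|x\|_X^2+\|y\|_Y^2)^{1/2}$. By Lemma 7.1(c) and convexity, $\Psi\circ F$ has a Lipschitz gradient in this norm, with constant at most $32\nu(90K\nu)^2\le1/\kappa$, where
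$$\kappa=\frac1{10^6K^2\nu^3}.$$

Let $U_1,U_2,U_3$ be linear isometries into $\mathbb R^{4T}$ from $\mathbb R^T$ with the norms $\|\cdot\|_X$, $\|\cdot\|_Y$ and $\|\cdot\|$, respectively. Let $U_i^+$ be the left inverse of $U_i$ that vanishes on the orthogonal complement of its range. Consider the problem with blocks $(\xi,\omega)$ and $\zeta$, sets
$$\mathcal X=\{(U_1x,\ \kappa\sqrt T\,U_3x^D):x\in X_0\},\qquad\mathcal Y=U_2Y_0,$$
objective $\kappa H(U_1^+\xi,U_2^+\zeta)$, constraint $\omega=0$ and starting point 0. The term containing $\Psi$ is $f$, and the two linear terms are $h_1$ and $h_2$.

The gradient of $f$ is 1-Lipschitz. On $\mathcal X$ we have $\|\omega\|\le\kappa\sqrt{TK}\le1/4$, so $\mathcal X\times\mathcal Y$ has diameter at most 1. The unit vector $\lambda^*=-T^{-1/2}U_3\mathbf 1$ satisfies $-\lambda^{*\mathrm T}\omega=\kappa\mathbf 1^{\mathrm T}x^D$, so it is a multiplier by Proposition 7.4. The problem thus belongs to $\mathcal P$ for every choice of the isometries.

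In the coordinates $(x,y)$, its subproblems are those of Propositions 7.2 and 7.3, with frozen points $U_2^+\zeta$ and $U_1^+\xi$ and with
$$\mu=\sqrt T\,U_3^+\lambda,\qquad\sigma=\gamma\kappa T.$$

**Choice of parameters.** Take
$$N=\max\{1,\lfloor(t/\Gamma)^{1/3}\rfloor\},\qquad K=\lceil2t/N\rceil.$$
Then $N\le K$ and $2t\le T\le3t$. If $N\ge2$, then $\Gamma N^2\le t/N\le K$. Every admissible penalty therefore gives $\sigma N\le\kappa K^2\le4$, as Proposition 7.2 requires.

**Hiding the coordinates.** For each of the three norms, apply Gram–Schmidt to the coordinate vectors. This gives an orthonormal basis whose first $k$ vectors span $V_k$. We define $U_i$ on this basis while the method runs.

When call $k$ is submitted, choose the image of the $k$th basis vector under each $U_i$. Take it to be a unit vector orthogonal to the earlier images and to all vectors submitted so far in the corresponding copy of $\mathbb R^{4T}$. After call $t$, choose the remaining images in the same way, orthogonal also to the output. There is enough room, since $T+2(t+1)\le4T$.

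Each vector submitted in call $k$ is then mapped by its $U_i^+$ into $V_{k-1}$, and the result depends only on the first $k-1$ images. By Propositions 7.2 and 7.3, all minimizers of the subproblem have coordinates in $V_k$. Its solution set is therefore determined by the images already chosen. The same is true of a requested value of $h$, including whether it is finite. So all answers are correct for the final problem.

If the output $u$ lies outside $\mathcal X\times\mathcal Y$, its error is infinite. Otherwise its coordinate vector $x$ lies in $V_t$. Since $\|r(u)\|\ge\kappa\mathbf 1^{\mathrm T}x^D$, Proposition 7.4 gives
$$e(u)\ge\frac{\kappa K}4=\frac1{4\cdot10^6K\nu^3}.$$
Finally, $1/K\ge N/(3t)\ge\varepsilon(t,\Gamma)/6$ and $\nu=O(\ln(2t))$. This proves Theorem 4.2. $\square$

Corollary 4.3 follows from Theorems 3.1, 4.1 and 4.2.

### Appendix 4: Proof of Theorem 5.1

We verify (2.2) with $v=(A_1x_1,\dots,A_nx_n)$, $\alpha=n$ and $C=3(n-1)LR^2$. Use the notation $\beta,\theta,u,u^+,\bar u$ of Appendix 1. For a point $u'$ with image $v'$, put
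$$\Phi(u')=\frac\beta2\|r(\hat u)\|^2+\beta\,r(\hat u)^{\mathrm T}\sum_i(v_i'-\hat v_i)+\frac{n\beta}2\|v'-\hat v\|^2 .$$
Expanding $\|r(u')\|^2$ around $\hat u$ shows that
$$\frac\beta2\|r(u')\|^2\le\Phi(u')\le\frac\beta2\|r(u')\|^2+\frac{n\beta}2\|v'-\hat v\|^2 .\tag{7.13}$$
The function $\Phi$ is separable. By the choice of $\lambda_i^k$, step $i$ minimizes $h+\Phi$ over block $i$.

Let $u^{(i)}$ be the point after step $i$, so that $u^{(0)}=u$ and $u^{(n)}=u^+$. Let $g$ have blocks $g_i=\nabla_if(u^{(i)})$. Summing the optimality conditions gives
$$\sum_ih_i(x_i^+)+\Phi(u^+)+\frac{n\beta}2\|\bar v-v^+\|^2\le\sum_ih_i(\bar x_i)+\Phi(\bar u)+g^{\mathrm T}(\bar u-u^+).\tag{7.14}$$

As in the analysis of unconstrained block minimization [21], we absorb the gradient changes $\Delta_i=\nabla f(u^{(i)})-\nabla f(u^{(i-1)})$ into the decrease of $f$. A convex function with $L$-Lipschitz gradient satisfies [19, Theorem 2.1.5]
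$$\nabla f(u^{(i)})^{\mathrm T}(u^{(i-1)}-u^{(i)})\le f(u^{(i-1)})-f(u^{(i)})-\frac{\|\Delta_i\|^2}{2L}.$$
Summing over $i$ gives
$$g^{\mathrm T}(u-u^+)\le f(u)-f(u^+)-\frac1{2L}\sum_i\|\Delta_i\|^2 .$$
Block $i$ of $\nabla f(u^+)-g$ equals block $i$ of $\sum_{j>i}\Delta_j$. By convexity and the Cauchy–Schwarz inequality,
$$g^{\mathrm T}(u^*-u^+)\le f(u^*)-f(u^+)+R\sum_{j=2}^n\|\Delta_j\|.$$
Combining these bounds with weights $1-\theta$ and $\theta$, we obtain
$$g^{\mathrm T}(\bar u-u^+)\le(1-\theta)f(u)+\theta f(u^*)-f(u^+)+\sum_{j=2}^n\Big(\theta R\|\Delta_j\|-\frac{1-\theta}{2L}\|\Delta_j\|^2\Big).$$
For $k\ge1$ we have $\theta\le2/3$, so each summand is at most $\theta^2LR^2/(2(1-\theta))\le\frac32\theta^2LR^2$. For $k=0$ we have $\theta=1$, and the last bound still holds because $\|\Delta_j\|\le LR$.

Substitute this into (7.14). Then (7.13), the convexity of the $h_i$ and the identity $r(\bar u)=(1-\theta)r(u)$ give (2.2). Lemma 2.3 completes the proof. $\square$
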